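# The price of spurious overlaps: a sharp $K^{-1/2}$ threshold for worst-case cue errors in highly diluted attractor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedetti, Brunel, Marinari and Pereira-Obilinovic found that, when the postsynaptic factor of a Hebbian rule has negative mean, the overlaps with non-retrieved memories add up to an inhibitory current that raises capacity. We determine how far this result extends to imperfect cues. We study their network, with logistic neurons, a bounded monotone rule, exponential forgetting and $K$ inputs per neuron. The number of neurons, then $K$, then time tend to infinity. We prove that a mean field theory including the spurious current holds simultaneously for all cues with root-mean-square error $o(K^{-1/2})$, and that this order cannot be improved. Under the sign conditions that make the current inhibitory, a trace of past stimuli of size $O(K^{-1/2})$ abolishes the recall of any memory whose age is a positive multiple of $K$. The worst-case capacity per connection is then zero at every radius $\gg K^{-1/2}$. For any nonzero postsynaptic mean it is at most $1/(2e)$, and errors of order $K^{-1/2}$ can make the spurious current approximate any continuous function on a finite time interval. With zero postsynaptic mean, errors of size $K^{-\gamma}$ have no effect in the limit, for any $\gamma>0$.

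## I. Introduction

An associative memory should recall a pattern from an imperfect cue [1]. Classical Hopfield networks do so even when the errors are chosen by an adversary. Energy barriers surround the memories at small extensive load [2], and at lower load every cue with a small fixed fraction of errors is corrected [3]. Löwe and Vermet proved the latter property for random graphs with $N$ neurons and mean degree $K\gtrsim\ln^2N$, storing of order $K/\ln N$ patterns [4].

These results concern rules whose pre- and postsynaptic factors both average to zero. In rules inferred from cortical recordings, the postsynaptic factor (the POST function) has a negative average [5,6]. Benedetti et al. [7] recently discovered a consequence of this bias. The overlaps with non-retrieved memories have means of order $1/K$, and together they generate a current $S$ of order one. For the inferred rule this *spurious current* is inhibitory, and their mean field calculation and simulations show that it increases capacity. Their analysis starts from a clean cue, and their stability criterion lets $S$ equilibrate instantaneously.

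Here we ask how large a cue error this mechanism tolerates. We first give a proof, to our knowledge the first, that the spurious current emerges from the microscopic model. The proof covers all cues within root-mean-square (RMS) distance $o(K^{-1/2})$ of the clean one. We then construct errors of order $K^{-1/2}$ that abolish recall in the inhibitory regime. Finally, we describe everything that polynomially small errors can do to the overlap on a finite time interval. All results refer to the highly diluted limit defined in Sec. II.

The source of the sensitivity is a large rank-one feedforward component of the connectivity. Amplification by such components is well known in neural circuits [8,9]. Related ideas explain small transition thresholds in shear flows [10] and adversarial examples in classifiers [11]. Amplification alone, however, predicts only a transient. It does not show that the loss of recall persists, or that smaller errors are harmless.

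## II. The model

We use the network of Ref. [7], with rates in units of the maximal rate:

$$\dot r_i=-r_i+\Phi\Big(\sum_j c_{ij}J_{ij}r_j\Big),\qquad \Phi(x)=\frac1{1+e^{-\beta(x-h_0)}},\tag{1}$$

$$J_{ij}=\frac1K\sum_{\alpha\ge0}k_\alpha f(\xi_i^\alpha)g(\xi_j^\alpha),\qquad k_\alpha=k(\alpha/K),\quad k(\sigma)=be^{-a\sigma}.\tag{2}$$

Here $a,b,\beta>0$. The $c_{ij}$ are independent Bernoulli variables of mean $c=K/N$, and the stimuli $\xi_i^\alpha$ are independent standard Gaussians.

We regard the POST function $f$ and the PRE function $g$ as functions of the stimulus. Throughout, they are bounded, nondecreasing and nonconstant, with $\langle g\rangle=0$. This includes the fitted rule of Ref. [7], and it implies $\langle fg\rangle>0$ and $\langle\xi g\rangle>0$. We write $\bar f=\langle f\rangle$, $\tilde f=f-\bar f$, $g_i^\alpha=g(\xi_i^\alpha)$ and $\boldsymbol\xi_i=(\xi_i^\alpha)_{\alpha\ge0}$.

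For vectors, $(x,y)=N^{-1}\sum_ix_iy_i$ and $\|x\|_p^p=N^{-1}\sum_i|x_i|^p$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. An event holds *with high probability* (w.h.p.) if $\lim_{K\to\infty}\liminf_{N\to\infty}P=1$.

The memory to be recalled is $\mu=\lfloor sK\rfloor$, of rescaled age $s$. As in Appendix A of Ref. [7], the cue is an initial condition. The *clean cue* is $\rho_i=\Phi(I(\xi_i^\mu))$, where $I$ is any fixed measurable real function, for instance $I(\xi)=\xi$. The overlap and the spurious current are

$$m_N=(g^\mu,r),\qquad S_N=\bar f\sum\nolimits'k_\alpha(g^\alpha,r)=\bar f\sqrt K\,(G,r),\tag{3}$$

where $\sum'$ omits $\alpha=\mu$, and

$$G_j=K^{-1/2}\sum\nolimits'k_\alpha g_j^\alpha\tag{4}$$

is typically of order one.

We say that the memory is *recalled at radius $\delta_K$* if there is $\epsilon>0$ such that, for each sufficiently large fixed $t$, w.h.p. $m_N(t)\ge\epsilon$ for all $r(0)\in[0,1]^N$ with $\|r(0)-\rho\|_2\le\delta_K$. The *worst-case capacity* is the supremum of the recalled ages $s$, or zero if there are none.

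## III. Mean Field Theory analysis

We first treat the current as a prescribed continuous function $S(t)$. A representative neuron then obeys

$$\dot r=-r+\Phi(\lambda),\qquad\lambda=S+k(s)f(\xi)m+h,\qquad r(0)=\Phi(I(\xi)),\tag{5}$$

where:

- $m(t)=\langle g(\xi)r(t)\rangle$ is the overlap, also written $m[S]$.
- $h$ is a centered Gaussian process independent of $\xi$, with $\langle h(t)h(t')\rangle=w\langle r(t)r(t')\rangle$ and $w=b^2\langle f^2\rangle\langle g^2\rangle/(2a)$.

Set $q=\langle r^2\rangle$, $\chi_1=\langle\Phi'(\lambda)\rangle$ and $\chi_2=\langle\Phi''(\lambda)\rangle$. The spurious overlap at age $\sigma$ is $u(t,\sigma)/K$, where

$$\partial_tu=-\big[1-k(\sigma)\langle fg\rangle\chi_1\big]u+\tfrac12k(\sigma)^2\langle gf^2\rangle\langle g^2\rangle\,q\chi_2,\qquad u(0,\cdot)=u_0.\tag{6}$$

The theory is closed by

$$S(t)=\Psi_{u_0}[S](t):=\bar f\int_0^\infty k(\sigma)u(t,\sigma)\,d\sigma.\tag{7}$$

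At a fixed point, Eq. (6) gives Eq. (8) of Ref. [7]. Away from fixed points, the factor $\langle\Phi^2\rangle$ of that formula is replaced by $q$.

The initial profile $u_0$ is not determined by the macroscopic cue. Call $r_i(0)=\rho_K(\boldsymbol\xi_i)\in[0,1]$ an *admissible cue with profile $u_0$* if, as $K\to\infty$:

- $\|\rho_K-\rho\|_2\to0$.
- The step function equal to $K\,E[g^\alpha\rho_K]$ on $[\alpha/K,(\alpha+1)/K)$ for $\alpha\ne\mu$, and to zero on the remaining interval, converges to $u_0$ in $L^2(0,\infty)$.

The clean cue is admissible with $u_0=0$.

**Theorem 1.** *Let $\rho_K$ be admissible, and let $(m,S)$ solve Eqs. (5)–(7) with its profile. Fix $T,\epsilon,\gamma>0$ and $\delta_K=o(K^{-1/2})$. With high probability, every $r(0)\in[0,1]^N$ such that*

$$\|r(0)-\rho_K\|_2\le\delta_K\qquad\text{or}\qquad\|r(0)-\rho_K\|_1\le K^{-1/2-\gamma}$$

*satisfies $|m_N-m|+|S_N-S|\le\epsilon$ on $[0,T]$.*

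The error may depend on all the patterns and connections. The second condition allows arbitrary corruption of a fraction $K^{-1/2-\gamma}$ of the neurons.

For $\bar f\neq0$ the dynamics has a Lipschitz constant of order at least $\sqrt K$, so a direct stability estimate covers only exponentially small errors. The proof, in Appendices A–C, separates the amplified direction $G$ from the rest of the dynamics.

## IV. Harmful effects of spurious overlaps

We use two imperfect cues, whose profiles are computed in Appendix D.

The first adds a faint trace of the stored stimuli:

$$r_i(0)=\Phi\Big(I(\xi_i^\mu)+\frac1K\sum_{\alpha\ge0}v(\alpha/K)\,\xi_i^\alpha\Big),\tag{8}$$

with $v$ continuous and $v(\sigma)=O(e^{-a\sigma})$. Its RMS error is $O(K^{-1/2})$, and its profile is a positive multiple of $v$. We call the choice $v(\sigma)=Ae^{-a\sigma}$ the *trace cue*. The added term is then a multiple of the running average of past stimuli. It depends neither on the graph nor on the memory being cued.

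The second cue corrupts few neurons. Let $Y_i$ be $\sum'k_\alpha\xi_i^\alpha$, normalized to unit variance. Let $y_K>0$ be the point where the standard Gaussian density equals $A/\sqrt K$. The *sparse cue* sets $r_i(0)=1$ if $Y_i>y_K$, and is clean elsewhere. It alters a fraction $(A+o(1))/\sqrt{K\ln K}$ of the neurons.

**Theorem 2.** *Let $m(t)$ be the limiting overlap given by Theorem 1.*

*(a) Suppose that*

$$\bar f<0,\qquad\langle gf^2\rangle\ge0,\qquad h_0>0.\tag{9}$$

*For every $s_0>0$ there is $A_0$ such that, for all $A\ge A_0$ and $s\ge s_0$, both the trace cue and the sparse cue give*

$$|m(t)|\le|m(0)|e^{-\nu t}\quad\text{for all }t\ge0,\qquad\nu=\tfrac12\big(1-e^{-as_0/2}\big).$$

*(b) Suppose only that $\bar f\ne0$. Let $ae^{-2as}<1$, which holds whenever $s>1/(2e)$. Then the trace cue with $A\bar f$ sufficiently large gives $m(t)\to0$.*

Conditions (9) describe the regime of Ref. [7]. The threshold is positive, and the first two signs make the spurious current inhibitory when the neurons operate supralinearly. The amplitude $A$ does not depend on the observation time.

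Part (a) can be understood as follows. The cue plants small positive overlaps with all the other memories. Their combined inhibition silences the network, and $m$ decays. When the inhibition wears off, $m$ could grow again. However, younger memories have larger growth rates, as observed in Ref. [12]. Any gain $\chi_1$ sufficient to amplify $m$ amplifies the planted young overlaps faster, and these restore the inhibition. The time-averaged gain therefore stays too low for the cued memory.

Theorems 1 and 2 locate the threshold.

**Corollary.** *If $\delta_K\sqrt K\to0$, the same ages are recalled at radius $\delta_K$ as from the clean cue. If $\delta_K\sqrt K\to\infty$, the worst-case capacity is zero under conditions (9), and at most $1/(2e)$ whenever $\bar f\ne0$.*

The drop can be arbitrarily large. For any $s>0$, Appendix D gives a network satisfying (9) that recalls age $s$ from its clean cue. Under (9), the critical fraction of corrupted neurons for a recalled memory of positive age is likewise $K^{-1/2+o(1)}$.

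## V. Phase diagram of the model

Loss of recall is one of many behaviors that small errors can induce. The next result describes all of them.

**Theorem 3.** *Fix $T,\epsilon,\gamma>0$.*

*(a) Let $\bar f\ne0$. For every $S^*\in C[0,T]$ there is a continuous, compactly supported $v$ such that the cue (8) gives, w.h.p.,*

$$|S_N-S^*|+|m_N-m[S^*]|\le\epsilon\quad\text{on }[0,T].$$

*(b) For any $\bar f$, w.h.p. every $r(0)\in[0,1]^N$ with $\|r(0)-\rho\|_1\le K^{-\gamma}$ satisfies $|m_N-m[S_N]|\le\epsilon$ on $[0,T]$. In particular, if $\bar f=0$, all these cues follow the single trajectory $m[0]$.*

Part (a) relies on forgetting. Each age relaxes at a different rate, and a superposition of these modes can approximate any waveform. The constant in the $O(K^{-1/2})$ error depends on $S^*$, $T$ and $\epsilon$.

The possible limits of the overlap on $[0,T]$ are therefore as follows.

| RMS radius | $\bar f=0$ | $\bar f\ne0$ |
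|---|---|---|
| $\delta_K\ll K^{-1/2}$ | $m[0]$ | the solution of Eqs. (5)–(7) with $u_0=0$ |
| $K^{-1/2}\ll\delta_K\le K^{-\gamma}$ | $m[0]$ | the closure of $\{m[S]:S\in C[0,T]\}$ |

This also limits the benefit of favorable cue errors. Let $\omega=\langle f^2\rangle/\langle\tilde f^2\rangle$, which exceeds one if $\bar f\neq0$. Equation (5) is unchanged by the substitution

$$(f,\ a,\ s,\ S)\longrightarrow\big(\tilde f,\ a/\omega,\ \omega s,\ S+k(s)\bar fm\big).$$

Theorem 3(b) remains true when a prescribed uniform input is added to $S_N$ (Appendix C). Thus a centered rule with a suitable external input reproduces any trajectory $m[S]$ of the biased rule. It does so for a memory $\omega$ times older, and it tolerates errors of size $K^{-\gamma}$ for every $\gamma>0$.

## VI. Conclusions

The spurious current of Ref. [7] is an exact feature of the highly diluted limit. It is carried by a component of the network state of size $K^{-1/2}$, and a cue error of the same order can take control of it. In the inhibitory regime, the capacity is unaffected by errors of smaller order, while the worst-case capacity vanishes for errors of larger order.

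The damaging errors are correlated with the stored stimuli, so there is no conflict with simulations that use clean cues. They are nevertheless simple: each neuron needs only a running average of its own past inputs.

We have not optimized the constants, and we make no quantitative claim at $K\sim10^3$. Fixed connection probability and observation times growing with $K$ are outside the scope of the theorems.

## Appendix A: Dynamic Mean Field Theory

In Appendices A–C, constants $C$ may depend on the model, the cue, $T$ and an exponent $p$, but not on $N$, $K$ or $S$. Terms $o(\cdot)$ refer to $K\to\infty$ and are uniform in $S\in C[0,T]$ and in time.

### 1. The limit equations

Take a probability space generated by $\xi$ and an independent infinite sequence of standard Gaussians. Let $\mathcal N$ be a linear isometry from its $L^2$ space into the closed span of that sequence. With $h=\sqrt w\,\mathcal Nr$, Eq. (5) is a differential equation in $L^2$ with Lipschitz right-hand side. This defines its solution, and the Picard iterates converge uniformly in $S$.

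Define $X(t)=\langle fg\rangle\int_0^t\chi_1$. The coefficients of Eq. (6) are bounded uniformly in $S$, so $\Psi_{u_0}[S]$ and its time derivative are bounded by $C$. Gronwall's inequality, applied to Eq. (5) and then to Eq. (6), gives at time $t$

$$|m[S]-m[S']|+|X[S]-X[S']|+|\Psi_{u_0}[S]-\Psi_{u_0}[S']|\le C\int_0^t|S-S'|.\tag{A1}$$

Hence Eq. (7) has a unique solution on every finite interval.

### 2. The tree

As in Ref. [13], we use the local tree structure of the graph. In the limiting tree, each neuron has independent Poisson($K$) numbers of new presynaptic and postsynaptic partners, and an independent mark $\boldsymbol\xi$. A function $x$ of the rooted tree is evaluated at neuron $j$ by moving the root $o$ to $j$. Define

$$\mathcal Mx=\sum_{j\to o}J_{oj}x_j-\bar f\sqrt K\,E[Gx].$$

For bounded centered $\phi$, we repeatedly use the Khintchine and Bessel inequalities:

$$\Big\|\sum_\alpha v_\alpha\phi(\xi^\alpha)\Big\|_p\le C\Big(\sum_\alpha v_\alpha^2\Big)^{1/2},\qquad\sum_\alpha E[\phi(\xi^\alpha)x]^2\le C\|x\|_2^2.\tag{A2}$$

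Let $W=\sqrt KJ_{o*}$, where $*$ is an independent presynaptic neuron. Let $E_*$ average over that neuron and everything upstream of it. By (A2),

$$E_*|W|^p\le C\quad\text{for every postsynaptic mark }\boldsymbol\xi.\tag{A3}$$

Suppose that $x$ depends only on the root and the neurons upstream of it. Given $\boldsymbol\xi$, the variable $\mathcal Mx$ is a shifted compound Poisson variable. Its cumulant of order $n\ge2$ is $K^{1-n/2}E_*[W^nx_*^n]$, and its mean is

$$\ell_x=k_\mu f^\mu E[g^\mu x]+\sum\nolimits'k_\alpha\tilde f^\alpha E[g^\alpha x].$$

We compare such variables with Gaussians by Lindeberg's method. Let $Y$ be a shifted compound Poisson vector with jump measure $\Pi$, and let $Y'$ be Gaussian with the same mean and covariance. For smooth $\mathcal F$ with bounded derivatives,

$$|E\mathcal F(Y)-E\mathcal F(Y')|\le\sup_x\Big|\int R_x(y)\,\Pi(dy)\Big|,\tag{A4}$$

where $R_x(y)$ is the remainder of the second-order Taylor expansion of $\mathcal F(x+y)$. To see this, keep the mean fixed, multiply $\Pi$ by $\theta$, add an independent Gaussian carrying the fraction $1-\theta$ of the covariance, and differentiate in $\theta$.

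**Lemma 1.** *Let $\rho_K$ be admissible with profile $u_0$. The tree equation $\dot r=-r+\Phi(\lambda)$, with $\lambda=S+\mathcal Mr$ and $r(0)=\rho_K$, has a solution depending only on the root and the neurons upstream of it. This solution satisfies*

$$E[g^\mu r]=m[S]+o(1),\qquad\bar f\sqrt K\,E[Gr]=\Psi_{u_0}[S]+o(1).$$

*Proof. Step 1: existence.* Use the weighted norm $\|x\|_G^2=E[(1+G^2)x^2]$. By (A2), $\|\ell_x\|_G\le C\|\ell_x\|_4\le C\|x\|_2$. Moreover,

$$W=\bar fG_*+K^{-1/2}\Big(k_\mu f^\mu g_*^\mu+\sum\nolimits'k_\alpha\tilde f^\alpha g_*^\alpha\Big).$$

The average of $(1+G^2)W^2$ over the postsynaptic mark is therefore at most $C(1+G_*^2)$. Adding the contributions of the conditional mean and variance gives $\|\mathcal Mx\|_G\le C\|x\|_G$.

It follows that the iterates

$$r^{(0)}=\rho_K,\qquad r^{(n+1)}(t)=e^{-t}\rho_K+\int_0^te^{t'-t}\,\Phi\big(S+\mathcal Mr^{(n)}\big)\,dt'$$

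converge uniformly in $K$ and $S$. Their paths are 1-Lipschitz with values in $[0,1]$.

*Step 2: leading order.* Denote the solution of Eq. (5) by $\bar r$. We claim that, for $d\le3$,

$$\big\|E[r(t_1)\cdots r(t_d)\mid\boldsymbol\xi]-\psi(\xi^\mu)\big\|_2=o(1),\qquad\psi(\xi)=\langle\bar r(t_1)\cdots\bar r(t_d)\mid\xi\rangle.\tag{A5}$$

The term $\alpha=\mu$ contributes $O(K^{-1/2})$ to $W$. So whenever (A5) holds, Cauchy–Schwarz and (A3) give, uniformly in $\boldsymbol\xi$,

$$E_*[W^dr_*(t_1)\cdots r_*(t_d)]=E_*[W^d]\,\langle\psi\rangle+o(1).\tag{A6}$$

Here $E_*W^2=\langle g^2\rangle K^{-1}\sum k_\alpha^2(f^\alpha)^2$ tends to $w$ in $L^2$, and $E_*W^3=O(K^{-1/2})$.

It suffices to prove (A5) for the $n$th iterates of the two equations. For $n=0$ it follows from admissibility. Assume it for $n$. By (A2) and (A6), the conditional mean and covariance of $\mathcal Mr^{(n)}$ approach those of the corresponding Gaussian field, in $L^2$.

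Both fields are $C$-Lipschitz in time in $L^2$. Replacing them by step functions on a grid of mesh $\tau$ changes the next iterates by at most $C\tau$. After this replacement, the product in (A5) is a smooth function of the grid values and the initial rate, with derivatives bounded independently of $S$. The error in (A4) is $O(KE_*|J_{o*}|^3)=O(K^{-1/2})$. Letting $K\to\infty$ and then $\tau\to0$ completes the induction. The case $d=1$ gives the first assertion of the lemma.

*Step 3: spurious overlaps.* Let $U_\alpha=K\,E[g^\alpha r]$ and $|U|^2=K^{-1}\sum'U_\alpha^2$. By (A5) and (A2), $|U|=o(\sqrt K)$. Split the conditional mean as $\ell_r=\ell_0+\ell_1$, where $\ell_0$ is the term $\alpha=\mu$. Then $\|\ell_1\|_4\le C|U|/\sqrt K$.

The conditional variance of $\lambda$ is

$$V=K^{-1}\sum_{\alpha,\alpha'}k_\alpha k_{\alpha'}f^\alpha f^{\alpha'}\Gamma_{\alpha\alpha'},\qquad\Gamma_{\alpha\alpha'}=E[g^\alpha g^{\alpha'}r^2].$$

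Replacing $r^2$ by $\psi(\xi^\mu)$ gives a diagonal matrix, with entries $\langle g^2\rangle q$ for $\alpha\ne\mu$. By (A5) and (A2) with $p=4$, the difference $D$ between the two matrices has operator norm $o(1)$.

Resampling $\xi^\alpha$ changes the contribution of $D$ to $V$ by at most

$$CK^{-1}\Big(\Big|\sum_{\alpha'}D_{\alpha\alpha'}k_{\alpha'}f^{\alpha'}\Big|+k_\alpha\|D\|\Big).$$

The squares of these bounds sum to at most $C\|D\|^2/K$. The Efron–Stein inequality then yields

$$V=EV+V_1+V_2,\qquad V_1=\frac{\langle g^2\rangle q}K\sum\nolimits'k_\alpha^2\big[(f^\alpha)^2-\langle f^2\rangle\big],$$

with $|V_2|\le C$ and $\|V_2\|_2=o(K^{-1/2})$. Since $\|V_1\|_4=O(K^{-1/2})$, we obtain $\|V-EV\|_4^2=o(K^{-1/2})$. Also $EV=wq+o(1)$.

By (A6) and (A3), the third conditional cumulant of $\lambda$ is $o(K^{-1/2})$ and the fourth is $O(K^{-1})$. Let $H(x,V)$ be the average of $\Phi$ under a Gaussian of mean $x$ and variance $V$. Expanding the remainder in (A4) to one more order gives

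$$E[\Phi(\lambda)\mid\boldsymbol\xi]=H(S+\ell_r,V)+o(K^{-1/2}).$$

The function $H$ has bounded derivatives, and $H_V=H_{xx}/2$. Expand it around $(S+\ell_0,EV)$, a point that depends only on $\xi^\mu$:

$$E[\Phi(\lambda)\mid\boldsymbol\xi]=H+H_x\ell_1+\tfrac12H_{xx}V_1+R,\qquad\|R\|_2\le o(K^{-1/2})(1+|U|).$$

Multiply by $Kg^\alpha$, with $\alpha\ne\mu$, and average. The term $H$ drops out, while $EH_x=\chi_1+o(1)$ and $EH_{xx}=\chi_2+o(1)$. Hence

$$\dot U_\alpha=-\big[1-k_\alpha\langle fg\rangle\chi_1\big]U_\alpha+\tfrac12k_\alpha^2\langle gf^2\rangle\langle g^2\rangle q\chi_2+e_\alpha.$$

Bessel's inequality gives $|e|\le o(1)(1+|U|)$. By Gronwall's inequality, the step function $U$ converges in $L^2$ to the solution of Eq. (6). Since $\sqrt K\,E[Gr]=K^{-1}\sum'k_\alpha U_\alpha$, the second assertion follows. ∎

## Appendix B: Sensitivity of the spurious current

The sensitivity of $(G,r(t_1))$ to earlier errors, at prescribed $S$, obeys an adjoint equation. We show that it is not concentrated on a few neurons. On the tree, set

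$$\mathcal M^{\mathsf T}y=\sum_{o\to i}J_{io}y_i-\bar f\sqrt K\,G\,E[y].$$

**Lemma 2.** *Fix $t_1\le T$ and $p\ge2$. With $\lambda$ from Lemma 1, define for $t\le t_1$*

$$z_0=e^{t-t_1}G,\qquad\zeta_n=\mathcal M^{\mathsf T}\big(\Phi'(\lambda)z_n\big),\qquad z_{n+1}(t)=\int_t^{t_1}e^{t-t'}\zeta_n(t')\,dt'.$$

*Then $\|z_n(t)\|_p+\|\zeta_n(t)\|_p\le C^{n+1}/n!$.*

*Proof.* Let $\mathcal O$ consist of the root's mark and all branches attached through its outgoing edges. We show inductively that $z_n(t)=Z_n(t;r)$. Here $r$ is the root's rate path, and $Z_n(t;\cdot)$ is an $\mathcal O$-measurable functional on $[0,1]$-valued paths. For such a functional, let $[Z]=|Z(0)|+\operatorname{Lip}Z$, using the supremum norm on paths. Then $|Z|\le[Z]$. The representation is clear for $n=0$, with $\|[Z_0]\|_p\le C$.

A postsynaptic neighbor $i$ has field $\lambda_i^\circ+J_{io}r$, where $\lambda_i^\circ$ omits the input from the root. The pairs $(\lambda_i^\circ,\mathcal O_i)$ are independent copies of $(\lambda,\mathcal O)$, and are independent of the root's mark. Let $\mathcal R_i$ map a field path to the resulting rate path of neuron $i$, and put

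$$B_i(x)=\Phi'\big(\lambda_i^\circ(t)+x(t)\big)\,Z_{n,i}\big(t;\mathcal R_i[\lambda_i^\circ+x]\big).$$

Since $\mathcal R_i$ is Lipschitz, $|B_i|+\operatorname{Lip}B_i\le C[Z_{n,i}]$. Writing $B=B_i(0)$, we have $\zeta_n(t)=\Xi(r)$, where

$$\Xi(\varrho)=\sum_{o\to i}J_{io}B_i(J_{io}\varrho)-\bar f\sqrt K\,G\,EB.$$

We bound $[\Xi]$ in three parts. In each use of (A3) we average over the root's mark first, since the root is now the presynaptic neuron.

1. We have $\operatorname{Lip}\Xi\le C\sum_iJ_{io}^2[Z_{n,i}]$. Conditioning on the out-degree and using Minkowski's inequality and (A3), its $L^p$ norm is at most $C\|[Z_n]\|_p$.

2. Given the root's mark, $\Xi(0)$ has mean $k_\mu g^\mu E[f_i^\mu B]+\sum'k_\alpha g^\alpha E[\tilde f_i^\alpha B]$. The large term proportional to $\bar f$ has canceled. By (A2), the $L^p$ norm of this mean is at most $C\|B\|_2$.

3. Let $W=\sqrt KJ_{io}$, and let $E_i$ average over the branch at $i$. Rosenthal's inequality bounds the $p$th conditional central moment of $\Xi(0)$ by
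$$C\big\{(E_iW^2B^2)^{p/2}+K^{1-p/2}E_i|WB|^p\big\}\le C\,E_i|WB|^p.$$
By (A3), its expectation is at most $C\|B\|_p^p$.

Thus $\|[\Xi]\|_p\le C\|[Z_n]\|_p$. Integrating in time defines $Z_{n+1}$ and gives $\|[Z_{n+1}(t)]\|_p\le C\int_t^{t_1}\|[Z_n]\|_p$. Iteration proves the lemma. ∎

## Appendix C: Finite networks and their stability

Define $(Mx)_i=\sum_jc_{ij}J_{ij}x_j-\bar f\sqrt K(G,x)$. Equation (1) is exactly

$$\dot r=-r+\Phi(S_N+Mr).$$

We use Theorem 2.1 of Le, Levina and Vershynin [14], in the following form. Consider a graph on $n$ vertices with independent edges of probabilities $p_{ij}$ and adjacency matrix $\mathsf A$, and let $d=\max np_{ij}$. With probability at least $1-1/n$, the following holds for every set of at most $10n/d$ vertices. If deleting their edges leaves a matrix $\mathsf A'$ of maximal degree $d'$, then $\|\mathsf A'-E\mathsf A\|\le C(\sqrt d+\sqrt{d'})$, with $C$ absolute.

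**Lemma 3.** *With high probability, $\|Mx\|_2\le C\sqrt{\ln K}\,\|x\|_2+K^{-2}$ for all $x\in[-1,1]^N$.*

*Proof.* Write

$$M_{ij}=(c_{ij}-c)J_{ij}+\frac1N\Big(k_\mu f_i^\mu g_j^\mu+\sum\nolimits'k_\alpha\tilde f_i^\alpha g_j^\alpha\Big).$$

At fixed $K$, the $k_\alpha$ are summable and bounded by $b$. Any finite family of the vectors $\tilde f^\alpha$, or of the vectors $g^\alpha$, becomes orthogonal as $N\to\infty$. The second matrix therefore has norm at most $C$ w.h.p.

For the first matrix, let $\bar W_{ij}$ be $W_{ij}=\sqrt KJ_{ij}$ clipped to $[-L,L]$, with $L=C\sqrt{\ln K}$. Obtain $c'_{ij}$ from $c_{ij}$ by zeroing all rows and columns whose sum exceeds $2K$. Replacing $(c_{ij}-c)W_{ij}$ by $(c'_{ij}-c)\bar W_{ij}$ changes $(Mx)_i$ by at most

$$e_i=K^{-1/2}\sum_j\big[L(c_{ij}-c'_{ij})+(c_{ij}+c)|W_{ij}-\bar W_{ij}|\big].$$

A degree exceeds $2K$ with probability exponentially small in $K$. For $i\neq j$, Hoeffding's inequality gives $W_{ij}$ a Gaussian tail bound uniform in $K$. Diagonal terms are negligible as $N\to\infty$. With a large enough constant in $L$, we get $\limsup_NEe_i^2\le K^{-6}$. Markov's inequality gives $\|e\|_2\le K^{-2}$ w.h.p.

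Finally,

$$\bar W_{ij}=\int_0^L\big(\mathbf 1\{W_{ij}>y\}-\mathbf 1\{W_{ij}<-y\}\big)\,dy.$$

Given the patterns, each array $c_{ij}\mathbf 1\{\pm W_{ij}>y\}$ defines a bipartite graph with independent edges. It has $n=2N$ and $d=2K$, unless the indicators all vanish. The number of zeroed rows and columns is w.h.p. below $10n/d$.

The cited theorem bounds the norm of $(c'_{ij}-c)\mathbf 1\{\pm W_{ij}>y\}$ by $C\sqrt K$, except for a set of $y$ of expected measure at most $L/N$. On that set the norm is at most $3K$. Integrating over $y$ and dividing by $\sqrt K$ proves the lemma. ∎

**Lemma 4.** *Fix $K$, $S$, $t_1$ and $p\ge2$. With probability tending to one as $N\to\infty$, there are $\mathbb R^N$-valued paths $\hat\lambda$, $\hat r$ and $\hat y$ with*

$$\dot{\hat r}=-\hat r+\Phi(\hat\lambda),\qquad\hat r(0)=\rho_K,\qquad\hat y(t_1)=G,$$

*such that, at all times ($t\le t_1$ for $\hat y$),*

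$$\|\hat\lambda-S-M\hat r\|_2\le K^{-2},\qquad\big\|\dot{\hat y}-\hat y+M^{\mathsf T}\big(\Phi'(\hat\lambda)\hat y\big)\big\|_2\le K^{-2},\qquad\|\hat y\|_p\le C.$$

*Moreover, $(g^\mu,\hat r)$ and $(G,\hat r)$ are within $K^{-2}$ of their tree values $E[g^\mu r]$ and $E[Gr]$.*

*Proof.* On the tree, $y=\sum_{n\le n_0}z_n$ satisfies $y(t_1)=G$ and $\dot y-y+\mathcal M^{\mathsf T}(\Phi'(\lambda)y)=\zeta_{n_0}$. By Lemma 2, $\|y\|_p\le C$, and $\|\zeta_{n_0}\|_2\le K^{-2}/4$ for $n_0$ large.

At fixed $K$, the suprema in time of $|\lambda|$ and $|\dot y|$ are bounded by polynomials in the size of a finite ball around the root. They therefore have all moments. Approximate these two random paths, in $L^{p+8}$ with the supremum norm, by paths $\hat\lambda$ and $\dot{\hat y}$ that take finitely many values and depend only on a finite ball. Obtain $\hat r$ and $\hat y$ by integration.

The approximation errors remain small after summing over neighbors. Indeed, if $d_j$ denotes the total degree, the mass transport principle [15] gives

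$$E\Big(\sum_{j\sim o}|x_j|\Big)^2\le E\Big[d_o\sum_{j\sim o}x_j^2\Big]=E\Big[x_o^2\sum_{j\sim o}d_j\Big]\le C_K\|x\|_4^2.$$

A fine enough approximation thus satisfies the stated bounds on the tree, with $K^{-2}/2$ in place of $K^{-2}$.

Now evaluate the same local functions at each neuron of the finite network, using any of their values where the ball is not a tree. The marked balls around two given neurons converge in total variation to independent balls of the tree, and the degrees have bounded moments. All the empirical averages involved therefore converge in probability. The convergence is uniform in time by equicontinuity, since the approximating paths take finitely many values. ∎

### Proof of Theorems 1 and 3(b)

For every initial state, $|S_N|+|\dot S_N|\le CK$. Hence $S_N$ lies in a compact subset of $C[0,T]$ that does not depend on $N$. Take a finite $K^{-2}$-net of this set and a time grid of mesh $K^{-3}$. With high probability, Lemma 3 holds, and Lemma 4 holds for every net point and every grid time. The rest of the argument is deterministic.

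Given $r(0)$, choose a net point $S$ within $K^{-2}$ of the resulting $S_N$. The difference $x=r-\hat r$ lies in $[-1,1]^N$ and satisfies

$$\dot x=-x+\Phi(\hat\lambda+Mx)-\Phi(\hat\lambda)+e,\qquad\|e\|_2\le CK^{-2}.$$

Lemma 3 and Gronwall's inequality give

$$\|x\|_2+\|Mx\|_2\le\Lambda\big(\|x(0)\|_2+K^{-2}\big),\qquad\Lambda=e^{C\sqrt{\ln K}}=K^{o(1)}.\tag{C1}$$

Together with Lemma 1 and (A1), this yields

$$|m_N-m[S_N]|\le o(1)+C\Lambda\|x(0)\|_2.\tag{C2}$$

Since $\|x(0)\|_2^2\le\|x(0)\|_1$, Theorem 3(b) follows. A prescribed continuous uniform input only translates the compact set, so it can be included without further changes.

To control $S_N$, write $\Phi(\hat\lambda+Mx)-\Phi(\hat\lambda)=\Phi'(\hat\lambda)Mx+R$. Coordinatewise, $|R|\le C\min(|Mx|,|Mx|^2)$. For the conjugate exponent $p'\in(1,2]$, this implies $\|R\|_{p'}\le C\|Mx\|_2^{2/p'}$. By Lemma 4,

$$\frac d{dt}(\hat y,x)=(\hat y,R)+O(K^{-2}).$$

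Integrate up to $t_1$, where $\hat y=G$, and use Hölder's inequality and (C1):

$$|(G,x(t_1))|\le C\|x(0)\|_{p'}+C\Lambda^2\big(\|x(0)\|_2^{2/p'}+K^{-2}\big).$$

Multiply by $|\bar f|\sqrt K$ and apply Lemma 1 and (A1). The bounds on the time derivatives extend the estimate from the grid to all of $[0,T]$:

$$|S_N-\Psi_{u_0}[S_N]|\le o(1)+C\sqrt K\Big(\|x(0)\|_{p'}+\Lambda^2\|x(0)\|_2^{2/p'}\Big).\tag{C3}$$

If $\|x(0)\|_2=o(K^{-1/2})$, take $p'=4/3$. If $\|x(0)\|_1\le K^{-1/2-\gamma}$, take $p'<1+2\gamma$, and note that $\|x(0)\|_{p'}$ and $\|x(0)\|_2^{2/p'}$ are both at most $\|x(0)\|_1^{1/p'}$. In either case the right side of (C3) vanishes.

By (A1) and Gronwall's inequality, $S_N$ converges uniformly to the solution of Eq. (7). Equations (C2) and (A1) then give the convergence of $m_N$. ∎

## Appendix D: Solutions of the mean field equations

### 1. Profiles of the two cues

For the cue (8), the added term has $L^2$ norm $O(K^{-1/2})$. Expanding in its dependence on $\xi^\alpha$, with $\alpha\ne\mu$, gives

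$$K\,E[g^\alpha\rho_K]=v(\alpha/K)\big[\langle\xi g\rangle\langle\Phi'(I)\rangle+O(K^{-1/2})\big].$$

This cue is therefore admissible, with $u_0=\langle\xi g\rangle\langle\Phi'(I)\rangle\,v$.

For the sparse cue, $Y$ is independent of $\xi^\mu$. Its correlation with $\xi^\alpha$ is $\theta_\alpha=(1+o(1))\sqrt{2a/K}\,e^{-a\alpha/K}$. Expanding in Hermite polynomials, and bounding the terms of degree at least two by Cauchy–Schwarz, gives

$$E[g^\alpha\mathbf 1\{Y>y_K\}]=\theta_\alpha\langle\xi g\rangle\frac A{\sqrt K}+O\big(\theta_\alpha^2\,P(Y>y_K)^{1/2}\big).$$

This cue is admissible, with $u_0=\sqrt{2a}\,\langle1-\rho\rangle\langle\xi g\rangle Ae^{-a\sigma}$.

After rescaling $A$ by a positive constant, both cues in Theorem 2 have $u_0=Ae^{-a\sigma}$.

### 2. Two consequences of the equations

Equation (6) is linear in $u$, so

$$\Psi_{u_0}[S](t)=\Psi_0[S](t)+e^{-t}F_{u_0}(X(t)),\qquad F_{u_0}(x)=\bar f\int_0^\infty k\,u_0\,e^{kx}\,d\sigma.\tag{D1}$$

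Next, $\dot m=-m+\langle g\Phi(\lambda)\rangle$. Since $g$ is centered and independent of $h$, Taylor's formula gives $|\langle g\Phi(\lambda)\rangle-k(s)\dot Xm|\le C_1m^2$. The constant $C_1$ does not depend on $s$, $S$ or time. For $t\ge t_1$, it follows that

$$|m(t)|\le|m(t_1)|\exp\Big\{k(s)[X(t)-X(t_1)]-(t-t_1)+C_1\int_{t_1}^t|m|\Big\}.\tag{D2}$$

### 3. Proof of Theorem 2(a)

Define

$$\kappa=k(s_0/2),\qquad\varphi(t)=\kappa X(t)-t,\qquad c_0=|\bar f|\int_0^{s_0/2}k(\sigma)e^{-a\sigma}d\sigma.$$

The quantities $m$ and $q$ are bounded, and $\Phi'(x)\le\beta e^{\beta(x-h_0)}$. We can therefore choose $S_0>0$, independently of $s$ and $A$, such that $S\le-S_0$ implies

$$\kappa\dot X\le\tfrac12,\qquad|\langle g\Phi(\lambda)\rangle|\le\tfrac12|m|,\qquad S+b\|f\|_\infty|m|\le0.\tag{D3}$$

For the middle inequality, subtract $\langle g\Phi(S+h)\rangle=0$ and use the mean value theorem. Take $A$ large enough that $L=\ln(c_0A/S_0)>0$.

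Let $t_*$ be the first time at which $S+b\|f\|_\infty|m|$ reaches $h_0$. It is positive because $S(0)\le-c_0A$. The function $\Phi''(h_0+x)$ is odd, and is positive for $x<0$. Its average under a Gaussian of nonpositive mean is therefore nonnegative. Hence $\chi_2\ge0$ before $t_*$.

By (9), the source in Eq. (6) is then nonnegative, so $u\ge u_0e^{kX-t}$. Keeping only ages below $s_0/2$, we obtain

$$S(t)\le-c_0Ae^{\varphi(t)}<0\qquad(t<t_*).\tag{D4}$$

Whenever $\varphi\ge-L$, inequalities (D3) apply and $-1\le\dot\varphi\le-1/2$. Thus $\varphi$ reaches $-L$ at a time $t_1\in[L,2L]$, with $t_1<t_*$. Up to that time, $|m(t)|\le|m(0)|e^{-t/2}$.

For the same reason, $\varphi$ cannot rise above $-L$ again before $t_*$. So $X(t)-X(t_1)\le(t-t_1)/\kappa$ on $[t_1,t_*)$. Since $k(s)/\kappa\le1-2\nu$, inequality (D2) becomes

$$|m(t)|\le|m(t_1)|\exp\Big\{-2\nu(t-t_1)+C_1\int_{t_1}^t|m|\Big\}.$$

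For $A$ large, $C_1|m(t_1)|<\nu$ and $b\|f\|_\infty|m(t_1)|<h_0$. By continuity, the first inequality gives $|m(t)|\le|m(t_1)|e^{-\nu(t-t_1)}$ on $[t_1,t_*)$. The second, with (D4), then forces $t_*=\infty$. Since $\nu\le1/2$, the stated bound holds for all $t\geq0$. ∎

### 4. Proof of Theorem 2(b)

By (D1), on any fixed interval $[0,t_1]$ the current tends uniformly to $+\infty$ as $A\bar f\to\infty$. Choosing $t_1$ large and then $A\bar f$ large makes $\|r(t_1)-1\|_2$ arbitrarily small. Thus $|m(t_1)|$ is arbitrarily small, and $\langle r(t_1)\rangle\ge1/2$. We show that no subsequent current can restore the overlap.

Let $\mathsf P$ be the orthogonal projection onto the Gaussian span of Appendix A, and let

$$(\mathcal Lx)(t)=\int_0^te^{t'-t}\chi_1(t')x(t')\,dt'.$$

Gaussian integration by parts gives $\mathsf P\Phi(\lambda)=\chi_1h$, and $\mathsf Pr(0)=0$. Therefore $\mathsf P\mathcal L^nr=\sqrt w\,\mathcal N\mathcal L^{n+1}r$.

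For any nonnegative $x$, the variable $\mathsf Px$ is a centered Gaussian, so

$$\|\mathsf Px\|_2^2=\langle x\,\mathsf Px\rangle\le\|x\|_2\|(\mathsf Px)_+\|_2=\|x\|_2\|\mathsf Px\|_2/\sqrt2.$$

This gain from positivity also appears in nonnegative principal component analysis [16]. Applying it to $x=\mathcal L^nr(t)\ge0$ gives, by induction, $\|\mathcal L^nr(t)\|_2\le(2w)^{-n/2}$.

On the other hand, $\langle r(t)\rangle\ge\frac12e^{t_1-t}$ for $t\ge t_1$. With $y=\int_{t_1}^t\chi_1$, we obtain

$$\tfrac12e^{t_1-t}\frac{y^n}{n!}\le\langle\mathcal L^nr(t)\rangle\le(2w)^{-n/2}.$$

Multiply by $(\theta\sqrt{2w})^n$, with $0<\theta<1$, and sum over $n\ge0$:

$$\theta\sqrt{2w}\,y\le t-t_1+\ln\frac2{1-\theta}.$$

By Cauchy–Schwarz, $k(s)\langle fg\rangle/\sqrt{2w}\le\sqrt a\,e^{-as}<1$. Taking $\theta$ close to one gives

$$k(s)[X(t)-X(t_1)]\le\theta'(t-t_1)+C_2,$$

where $\theta'<1$ and $C_2$ do not depend on $t_1$ or $A$. If $C_1e^{C_2}|m(t_1)|<(1-\theta')/2$, inequality (D2) and continuity give exponential decay of $m$.

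Finally, $ae^{-2as}\le1/(2es)$ for all $a>0$, so the hypothesis holds for every $s>1/(2e)$. ∎

### 5. Proof of Theorem 3(a)

By (A1), we may assume that $S^*$ is continuously differentiable. The function $X^*=X[S^*]$ has a continuous positive derivative. Hence

$$F(X^*(t))=e^t\big(S^*(t)-\Psi_0[S^*](t)\big)$$

defines a Lipschitz function $F$. Extend it as a constant to the rest of the interval $[0,\langle fg\rangle\beta T/4]$, which contains the range of $X[S]$ for every $S$.

The functions $F_{u_0}$, with $u_0$ continuous and compactly supported, form a linear space. Concentrating $u_0$ near one age shows that its uniform closure on this interval contains $e^{\kappa x}$ for all $0<\kappa<b$. Differentiation in $\kappa$ shows that it contains every $x^ne^{\kappa x}$. By the Weierstrass theorem, it contains $F$.

Choose $u_0$ with $\|F_{u_0}-F\|_\infty\le\epsilon'$, and let $S$ solve Eq. (7). By (D1), and by (A1) applied with zero profile,

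$$|S(t)-S^*(t)|\le\epsilon'+C(1+\operatorname{Lip}F)\int_0^t|S-S^*|.$$

The constant does not depend on $u_0$. Gronwall's inequality therefore makes $S-S^*$ arbitrarily small as $\epsilon'\to0$. Take $v=u_0/(\langle\xi g\rangle\langle\Phi'(I)\rangle)$ in Eq. (8), and apply Theorem 1 and (A1). ∎

### 6. Networks that recall arbitrarily old memories from a clean cue

Fix $s>0$ and a large integer $n$. Let $\eta(\xi)$ be the indicator of a Gaussian upper tail of probability $1/n$, and set

$$g=\eta-\tfrac1n,\quad f=\eta-\tfrac2n,\quad a=\tfrac1{2s},\quad b=n^2,\quad\beta=1,\quad h_0=\tfrac n4,\quad I=h_0+n(2\eta-1).$$

Conditions (9) hold, since $\bar f=-1/n$ and $\langle gf^2\rangle=n^{-1}(1-1/n)(1-4/n)$.

Start from the clean cue. As long as $\|r-\eta\|_2\le1/n$ and $|S|\le1$, we have $m\sim1/n$ and $\langle h^2\rangle\sim sn$ as $n\to\infty$. The conditional mean of $\lambda$ is then $(e^{-1/2}+o(1))n$ when $\eta=1$, and $O(1)$ when $\eta=0$. Both means lie on the correct side of $h_0$, at distance at least $n/5$.

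Consequently $\|\Phi(\lambda)-\eta\|_2$, $\chi_1$ and $|\chi_2|$ are exponentially small in $n$. By Eqs. (5)–(7), so are $\|r-\eta\|_2$ and $|S|$. For large $n$ the two assumed bounds can therefore never be reached, and $m(t)\ge1/(2n)$ for all $t$.

This memory is recalled at every radius $o(K^{-1/2})$ by Theorem 1, and at no radius $\gg K^{-1/2}$ by Theorem 2.
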